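# Estimation of the Quantile Regression Process from Two Comparisons per Observation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Shen, Jiao, Lin, Horowitz and Huang fit a conditional quantile process by gradient descent on check losses with random quantile levels. Each gradient compares a response with one threshold, so $K$ epochs make $K$ comparisons per observation. We determine the smallest excess risk attainable from $K$ adaptive comparisons per observation. For Sobolev smoothness $s$ and $d$ covariates, its order is $n^{-2s/(2s+d+1)}$ when $K=1$ and $\{(1+2^{-K}\log^2n)/n\}^{2s/(2s+d)}$ when $K\ge2$. Thus the second comparison removes a dimension, and $2\log_2\log n+O(1)$ comparisons are necessary and sufficient for the full-data rate. A non-crossing ReQU network attains these rates in one pass. In two settings we also find the exact constant. For an arbitrary distribution function on $[0,1]$ and fixed $K\ge2$, the minimax integrated squared error is asymptotic to $\log^2n/\{4\pi^2(2^K-2)n\}$.

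## 1. Introduction

Let a response $Y$ and a covariate $X\in[0,1]^d$ be related by
$$Y=f_0(X,U),\tag{1.1}$$
where $U$ is uniform on $(0,1)$ and independent of $X$, and $f_0(x,\cdot)$ is nondecreasing. Then $f_0(x,\tau)$ is the conditional $\tau$-quantile of $Y$. We take $X$ to be uniform and have $n$ independent copies $(X_i,Y_i)$. With the check loss $\rho_\tau(y)=y\{\tau-I(y\le0)\}$, the excess risk of a function $f$ is
$$\mathcal E(f)=\mathbb E\int_0^1\{\rho_\tau(Y-f(X,\tau))-\rho_\tau(Y-f_0(X,\tau))\}\,d\tau .$$

Shen et al. (2022) attach one random level to each observation. They minimize the resulting check loss, plus a penalty against quantile crossing, over networks with the ReQU activation $\sigma_2(x)=\max(x,0)^2$. For $f_0\in C^s$ they bound the excess risk by $C(\log n)^2n^{-(s-1)/(d+s+2)}$. In their Section 6 they observe that using an observation at a single level may be wasteful, and they redraw the level at every visit. This raises the question of how many times an observation must be used, and what each further use can gain.

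Losses sampled over quantile levels also appear in Dabney et al. (2018) and Brault et al. (2019). With unrestricted access to the responses, Pic et al. (2023) obtained the regression rate $n^{-2s/(2s+d)}$ of Stone (1982) for conditional distribution functions of smoothness $s\le1$. Shen et al. (2025) reached this rate, up to logarithms, with non-crossing networks at finitely many fixed levels. Wang, Song and Yang (2026) proved fast rates for kernel objectives with a fixed number of latent draws. None of these analyses limits how often a response is consulted.

Responses seen only through comparisons are studied as interval-censored data (Groeneboom and Wellner, 1992). With one threshold, the response variable counts as an extra dimension (Plancade, 2013). Two thresholds with a bounded joint density improve the pointwise rate for a distribution function at best from $n^{-1/3}$ to $(n\log n)^{-1/3}$ (Birgé, 1999). Okoroafor et al. (2023) consider one adaptive threshold per observation. To our knowledge, sharp bounds for two or more freely chosen thresholds have not been given, even without covariates.

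This paper contributes the following.

1. We find the optimal order of the excess risk for every number $K$ of comparisons per observation, including its logarithmic factor. The lower bound applies to $K$ epochs of gradient training with any architecture, crossing penalty and choice of levels.
2. We attain this order with a non-crossing ReQU network. Two levels at a log-uniform distance already give the full-data exponent.
3. We find the exact asymptotic constant for arbitrary distributions on $[0,1]$, and for Sobolev classes of conditional distributions.

Several tools come from earlier work. Coupling evaluations across scales is the idea of multilevel Monte Carlo (Giles, 2008; Rhee and Glynn, 2015) and of hierarchical range queries (Cormode, Kulkarni and Srivastava, 2019). Combining the van Trees inequality with a trace bound on the Fisher information of a transcript follows Barnes, Han and Özgür (2020).

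Section 2 defines the procedures and Section 3 states the main results. Section 4 bounds the variance of the new gradient estimate, and Section 5 bounds the information in comparisons. Section 6 gives the algorithm and Section 7 concludes. All proofs are in the Appendix.

## 2. Quantile process estimation from comparisons

### 2.1. Gradient training of the check loss

For a network $f_w$ and a level $\xi$,
$$\nabla_w\,\rho_\xi(Y_i-f_w(X_i,\xi))=\{I(Y_i\le f_w(X_i,\xi))-\xi\}\,\nabla_wf_w(X_i,\xi),$$
with the usual subgradient at a tie. The crossing penalty does not involve $Y_i$. A gradient evaluation therefore sees the response through a single indicator.

**Definition 1.** A *$K$-comparison procedure* sees $X_1,\dots,X_n$ and an independent random seed. It repeatedly selects an index $i$ and a real number $t$, and is told $I(Y_i\le t)$. Each index may be selected at most $K$ times, in any order. The selections and the final output are measurable functions of everything seen so far.

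Both training algorithms of Shen et al. (2022) are of this kind when each observation is visited at most $K$ times and the initialization and tuning do not use the responses.

### 2.2. Paired quantile levels

Compare a response with $G\ge2$ ordered thresholds, the last of which is at least as large as the response. The answers form a step vector
$$v=(I(z\le g))_{g=1}^G$$
with an unknown jump $z\in\{1,\dots,G\}$. We estimate the whole vector without bias from $m+1$ of its coordinates. The basic case is $m=1$.

Identify $\{1,\dots,G\}$ with the integers modulo $G$. Write
$$\omega_l=\frac{2\pi l}G,\qquad \widetilde u(l)=\sum_gu_ge^{-\mathrm i\omega_lg},\qquad \|u\|_G^2=\frac1G\sum_gu_g^2=\frac1{G^2}\sum_{l=0}^{G-1}|\widetilde u(l)|^2,$$
and set
$$b_g=v_g-\frac gG,\qquad H=\sum_{w=1}^G\frac1w,\qquad S_l=\sum_{w=1}^G\frac{\sin^2(w\omega_l/2)}{w^2}.$$

Draw a uniform starting point $T$ and an independent gap $W$, with $\mathbb P(W=w)=1/(wH)$ for $1\le w\le G$. Read $v$ at the positions $T+rW$, $0\le r\le m$. These positions bound the arcs
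$$A_r=\{T+(r-1)W+1,\dots,T+rW\},\qquad 1\le r\le m .$$
Cyclically we have
$$b_g-b_{g-1}=I(g=z)-1/G,\tag{2.1}$$
so the values read determine whether $z\in A_r$. Put
$$u=\frac G{mW}\sum_{r=1}^mI(z\in A_r)\,\mathbf 1_{A_r}.$$
Let $b^*$ be the real vector whose coordinates average to $b_T$ and whose other Fourier coefficients are
$$\widetilde{b^*}(l)=\frac{H\sin^2(\omega_l/2)}{S_l\,(1-e^{-\mathrm i\omega_l})}\,\widetilde u(l),\qquad 1\le l<G.\tag{2.2}$$
The estimate of $v$ is $\hat v_g=b^*_g+g/G$.

### 2.3. Non-crossing ReQU spline networks

Fix an integer $s\ge2$. Let $\mathcal S_N$ be the space of tensor-product splines of degree $s$ on $[0,1]^{d+1}$ with simple knots $j/N$.

A univariate B-spline is a combination of at most $s+2$ functions $\sigma_2(x-t)(x-t)^{s-2}$, and ReQU networks multiply exactly. Hence each element of $\mathcal S_N$ is a ReQU network of bounded depth with $O(N^{d+1})$ nonzero parameters. Only its output layer depends on the element. We use the compact convex class
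$$\mathcal F_N=\{f\in\mathcal S_N:\ |f|\le\mathcal B,\ 0\le\partial_\tau f\le\mathcal B\},$$
where the constant $\mathcal B$ is fixed in Lemma 4.

## 3. Main results

Below, $\inf_K$ denotes the infimum over $K$-comparison procedures, and $\log$ is the natural logarithm.

### 3.1. Optimal excess risk bounds

**Definition 2.** Let $s\ge2$ be an integer and $B\ge2$. The class $\mathcal H^s(B)$ consists of the functions $f\in C^s([0,1]^{d+1})$ such that
$$\max_{|\alpha|\le s}\|D^\alpha f\|_2\le B,\qquad\|f\|_\infty\le B,\qquad\max_{|\alpha|\le1}\|D^\alpha\partial_\tau f\|_\infty\le B,\qquad\partial_\tau f\ge1/B .$$
The subclass $\mathcal C^s(B)$ consists of those with $\|D^\alpha f\|_\infty\le B$ for all $|\alpha|\le s$.

Thus $\mathcal C^s(B)$ is a ball in the smoothness class of Shen et al. (2022), with the additional requirement that the conditional density be at most $B$.

**Theorem 1.** *Let $d\ge1$ and put*
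$$r_{n,K}=\begin{cases}n^{-2s/(2s+d+1)},&K=1,\\[4pt]\left(\dfrac{1+2^{-K}\log^2n}{n}\right)^{2s/(2s+d)},&K\ge2.\end{cases}$$
*There are positive $c,C,n_0$, depending only on $s,d,B$, such that for all $n\ge n_0$ and $K\ge1$,*
$$c\,r_{n,K}\le\inf_K\sup_{f_0\in\mathcal H^s(B)}\mathbb E\,\mathcal E(\hat f)\le C\,r_{n,K}.$$
*The same bounds hold for the error $\Delta^2(f,f_0)=\iint\min(|f-f_0|,|f-f_0|^2)$. Algorithm 1 attains the upper bound.*

In particular, the order $n^{-2s/(2s+d)}$ is attainable if and only if $K\ge2\log_2\log n-O(1)$. The proof also gives the following bounds on the smaller class.

**Proposition 1.** *Theorem 1 holds for $\mathcal C^s(B)$ when $K=1$ or $2^K\ge\log^2n$. For fixed $K\ge2$, the minimax risk over $\mathcal C^s(B)$ lies between constant multiples of*
$$n^{-2s/(2s+d)}(\log n)^{(4s-d)_+/(2s+d)}\qquad\text{and}\qquad n^{-2s/(2s+d)}(\log n)^{4s/(2s+d)}.$$

The losses in Theorem 1 come from the cap on each observation. They disappear if the budget of a single epoch may be spread unevenly.

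**Proposition 2.** *Some procedure makes at most $n$ comparisons in expectation and has excess risk at most $Cn^{-2s/(2s+d)}$ over $\mathcal H^s(B)$.*

### 3.2. Exact constants

Now let $Y\in[0,1]$ have conditional distribution function $F(y\mid x)$. We measure error by $\|\hat F-F\|_2^2$ on $[0,1]^{d+1}$. By Lemma 6, the minimax excess risk is exactly half the minimax risk for this loss. The first result has no covariates and no regularity assumptions.

**Theorem 2.** *For each fixed $K\ge2$, as $n\to\infty$,*
$$\inf_K\sup_F\mathbb E\int_0^1(\hat F-F)^2=(1+o(1))\,\frac{\log^2n}{4\pi^2(2^K-2)\,n},$$
*where the supremum is over all distributions on $[0,1]$.*

For $d\ge1$, expand $F(y\mid x)=\sum_{k\in\mathbb Z^d}F_k(y)e^{2\pi\mathrm ik\cdot x}$. Given real numbers $s,Q>0$ and $B>1$, let $\mathcal W$ be the class of conditional distributions on $[0,1]$ that have density at most $B$ and satisfy $\sum_k|k|^{2s}\|F_k\|_2^2\le Q$. Let $V_d$ be the volume of the unit ball in $\mathbb R^d$.

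**Theorem 3.** *For each fixed $K\ge2$, as $n\to\infty$,*
$$\inf_K\sup_{F\in\mathcal W}\mathbb E\|\hat F-F\|_2^2=(1+o(1))\left(\frac{(2s+d)Q}d\right)^{\frac d{2s+d}}\left(\frac{sV_d}{s+d}\,\sigma_n^2\right)^{\frac{2s}{2s+d}},$$
*where*
$$\sigma_n^2=\frac{\gamma^2\log^2n}{\pi^2(2^K-2)\,n},\qquad\gamma=\frac s{2s+d}.\tag{3.1}$$

This is the formula of Pinsker (1980) with noise variance $\sigma_n^2$. The number $2^K-2$ counts the bounded intervals into which $K$ comparisons can divide the line. The two unbounded intervals carry almost no information about fine scales, and for $K=1$ there are no others.

## 4. Stochastic error

The upper bounds rest on the variance of the estimate in Section 2.2. Constants in this section are absolute.

**Lemma 1.** *For all $G\ge2$, $m\ge1$ and $z$, the estimate defined by (2.2) satisfies*
$$\mathbb E\hat v=v,\qquad\mathbb E\|\hat v-v\|_G^2\le\frac{\log^2G}{\pi^2m}+C\log G .$$

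The factor $\log^2G/\pi^2$ also governs private continual counting (Henzinger, Upadhyay and Upadhyay, 2023). Since $v$ is monotone, binary search reads any $2^K-1$ of its coordinates with $K$ comparisons. We may therefore take $m=2^K-2$. The next lemma covers the remaining budgets.

**Lemma 2.** *There are unbiased estimates of $v$ with $\mathbb E\|\hat v-v\|_G^2\le V$ in each of the following cases:*

*(i) one comparison, with $V=G$;*

*(ii) $K\ge2$ comparisons, with $V=C2^{-K}\log^2G$;*

*(iii) a random number of comparisons of mean at most one, with $V=C$.*

## 5. Information in comparisons

Let $\Theta$ be an open set in a Euclidean space. For each $\theta\in\Theta$ and each $x$, let $P_\theta(\cdot\mid x)$ be a law on $[0,1]$ with positive density. Assume that $\theta\mapsto P_\theta(I\mid x)$ is continuously differentiable for every interval $I$.

Let $\theta$ have prior density $\phi^2$, where $\phi$ is Lipschitz with compact support in $\Theta$. Write $\partial_a=\partial/\partial\theta_a$ and $\mathcal J_a=4\int(\partial_a\phi)^2$.

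**Lemma 3.** *Let $\mathcal A$ be a set of coordinates with weights $c_a>0$. Suppose that*
$$\sum_{I\in\mathcal P}\sum_{a\in\mathcal A}c_a^2\,\frac{\{\partial_aP_\theta(I\mid x)\}^2}{P_\theta(I\mid x)}\le\Gamma\tag{5.1}$$
*for all $\theta$, all $x$, and all partitions $\mathcal P$ of $[0,1]$ into at most $2^K$ intervals of positive length. Then every $K$-comparison procedure satisfies*
$$\sum_{a\in\mathcal A}\mathbb E(\hat\theta_a-\theta_a)^2\ge\frac{(\sum_{a\in\mathcal A}c_a)^2}{n\Gamma+\sum_{a\in\mathcal A}c_a^2\mathcal J_a}.$$

We take $c_a$ inversely proportional to the frequency of the corresponding perturbation. Each interval then contributes a bounded amount to (5.1), whatever its length. The numerator is the square of a harmonic sum, which produces the factor $\log^2n$.

## 6. Computation

The algorithm is projected stochastic gradient descent with the gradient built from $\hat v$. Let $\mu=1/(104\mathcal B)$, and let $\Pi$ be the $L^2$ projection onto $\mathcal F_N$.

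**Algorithm 1.** Start from $f_1=0$. For $i=1,\dots,n$:

1. Draw $\zeta$ uniformly from $(0,1)$ and set $\tau_g=(g-\zeta)/N$ for $1\le g\le N$.
2. Let $v_g=I(Y_i\le f_i(X_i,\tau_g))$ and $v_{N+1}=1$. Obtain $\hat v$ from Lemma 2, with $G=N+1$.
3. Define $h_i\in\mathcal S_N$ by
$$\langle h_i,e\rangle=\frac1N\sum_{g=1}^N(\hat v_g-\tau_g)\,e(X_i,\tau_g)\qquad\text{for all }e\in\mathcal S_N .$$
4. Set $f_{i+1}=\Pi(f_i-\eta_ih_i)$, where $\eta_i=2/\{\mu(i+1)\}$.

Return $\hat f=f_{n+1}$.

Because $f_i$ does not cross, $v$ is a step vector, as Lemma 2 requires.

**Theorem 4.** *Let $V$ be the variance bound of the estimate used in step 2. There are $C$ and $N_0$, depending only on $s,d,B$, such that for $N\ge N_0$ and $f_0\in\mathcal H^s(B)$,*
$$\mathbb E\,\mathcal E(\hat f)+\mathbb E\|\hat f-f_0\|_2^2\le C\left\{N^{-2s}+\frac{(1+V)N^d}n\right\}.$$

## 7. Conclusion

One comparison per observation costs a dimension. Two comparisons cost a factor $\log^2n$ in sample size, and each further comparison roughly halves that factor until it is of order one.

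The lower bounds concern procedures that consult each response a limited number of times. They do not give a dimension loss for the exact empirical risk minimizer. Algorithm 1 trains only the output layer and requires a bounded conditional density and known $s$ and $B$. For fixed $K\ge2$, the exact power of $\log n$ on the sup-norm ball $\mathcal C^s(B)$ remains open.

## Appendix A. Proofs of Theorems, Propositions and Lemmas

### Proof of Lemma 1

Fix $1\le l<G$. Write $\omega=\omega_l$ and $D_w=\sin^2(w\omega/2)/\sin^2(\omega/2)$. By (2.1),
$$\widetilde b(l)=e^{-\mathrm i\omega z}/(1-e^{-\mathrm i\omega}).$$

Given $W=w$, each $A_r$ is a uniformly distributed arc of length $w$, and $|\widetilde{\mathbf 1}_{A_r}(l)|^2=D_w$. Summing over the $w$ possible positions of $z$ in the arc gives
$$\mathbb E\{I(z\in A_r)\widetilde{\mathbf 1}_{A_r}(l)\mid W=w\}=\frac{e^{-\mathrm i\omega z}}G\sum_{a,a'=0}^{w-1}e^{-\mathrm i\omega(a'-a)}=\frac{e^{-\mathrm i\omega z}D_w}G .$$
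Hence $\mathbb E\widetilde u(l)=e^{-\mathrm i\omega z}S_l/\{H\sin^2(\omega/2)\}$, and (2.2) is unbiased for $\widetilde b(l)$. Also $b_T$ is unbiased for the average of $b$. Thus $\mathbb E\hat v=v$.

Given $W=w$, the point $z$ lies in at most $1+mw/G$ of the arcs. The Cauchy–Schwarz inequality gives
$$\mathbb E\{|\widetilde u(l)|^2\mid W=w\}\le\frac{G^2}{m^2w^2}\Big(1+\frac{mw}G\Big)\frac{mw}G\,D_w=G\Big(\frac1m+\frac wG\Big)\frac{D_w}w .$$
Put $S'_l=\sum_{w\le G}\sin^2(w\omega_l/2)/w$. Averaging over $W$, and using $|1-e^{-\mathrm i\omega}|^2=4\sin^2(\omega/2)$ and $|b_T|\le1$, we obtain
$$\mathbb E\|\hat v-v\|_G^2\le\mathbb E\|b^*\|_G^2\le1+\frac H{4G}\sum_{l=1}^{G-1}\Big(\frac1{mS_l}+\frac{S'_l}{GS_l^2}\Big).\tag{A.1}$$

Let $k_l=l(G-l)/G$, so that $k_l\ge\min(l,G-l)/2$. For $0\le x\le\pi$ we have $\sum_{w\ge1}\sin^2(wx)/w^2=x(\pi-x)/2$, and the terms with $w>G$ sum to at most $1/G$. Therefore
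$$S_l\ge\frac{\pi^2k_l/2-1}G,\qquad\frac1{S_l}\le G\Big(\frac2{\pi^2k_l}+\frac C{k_l^2}\Big).$$
Since $\sum_l1/k_l\le2H$, the first terms in the sum in (A.1) contribute at most $H^2/(\pi^2m)+CH$.

For $l\le G/2$, splitting the sum at $w=G/l$ gives $S'_l\le C(1+\log l)$. By the symmetry $l\mapsto G-l$, the second terms contribute at most $CH\sum_l(1+\log l)/l^2\le CH$. Finally, $H\le1+\log G$. ∎

### Proof of Lemma 2

(i) Read a uniformly chosen coordinate, multiply it by $G$, and set the other coordinates to zero.

(ii) Average $2^{K-1}-1\ge2^{K-2}$ independent copies of the estimate in Lemma 1 with $m=1$. Together they need fewer than $2^K$ coordinates, which binary search reads with $K$ comparisons.

(iii) We use the random truncation of Rhee and Glynn (2015). Choose $J$ with $G\le2^J<2G$. Let $v^{(j)}$ be the step vector obtained by rounding $z$ up to a multiple of $2^{J-j}$. Then $v^{(0)}$ is known, $v^{(J)}=v$, and $j$ bisections determine $v^{(0)},\dots,v^{(j)}$. Moreover $\|v^{(j)}-v^{(j-1)}\|_G^2\le2^{1-j}$.

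Draw $D\in\{0,\dots,J\}$ with $\mathbb P(D\ge j)=\frac12(2/3)^j$ for $1\le j\le J$, so that $\mathbb ED\le1$. The estimate
$$\hat v=v^{(0)}+\sum_{j=1}^D\frac{v^{(j)}-v^{(j-1)}}{\mathbb P(D\ge j)}$$
is unbiased. Minkowski's inequality gives $(\mathbb E\|\hat v\|_G^2)^{1/2}\le1+2\sum_{j\ge1}(3/4)^{j/2}$. ∎

### Proof of Lemma 3

Condition on the covariates and the seed, whose law does not depend on $\theta$. The procedure becomes a finite binary tree. Its leaves partition $\mathbb R^n$ into boxes $I_1\times\dots\times I_n$, with probabilities $\prod_iP_\theta(I_i\mid X_i)$. The leaves of probability zero are the same for all $\theta$, and we discard them. The score for $\theta_a$ is $\sum_iZ_{ia}$, where $Z_{ia}=\partial_a\log P_\theta(I_i\mid X_i)$.

Give each observation its own parameter. Then
$$\sum_{\rm leaves}\ \prod_iP_{\theta^{(i)}}(I_i\mid X_i)=1 .$$
Differentiate in $\theta_a^{(i)}$ and $\theta_a^{(i')}$, and then set all the parameters equal. This shows that $\mathbb EZ_{ia}Z_{i'a}=0$ for $i\ne i'$.

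Now fix all responses except $Y_i$. As $Y_i$ varies, the path through the tree branches only at comparisons involving $Y_i$. At most $2^K$ leaves are therefore reached. Their $i$th sides form a partition $\mathcal P$ of the line, which does not depend on $a$. The conditional mean of $Z_{ia}^2$ is
$$\sum_{I\in\mathcal P}\frac{\{\partial_aP_\theta(I\mid X_i)\}^2}{P_\theta(I\mid X_i)},$$
with null intervals omitted. By (5.1), the Fisher informations $\mathcal I_a(\theta)$ of the whole transcript satisfy $\sum_{a\in\mathcal A}c_a^2\mathcal I_a(\theta)\le n\Gamma$.

The van Trees inequality (Gill and Levit, 1995) gives
$$\mathbb E(\hat\theta_a-\theta_a)^2\ge(\mathbb E\mathcal I_a+\mathcal J_a)^{-1}.$$
It does not require a product prior. Indeed, we may assume that $\hat\theta_a$ is bounded. If $Z$ is the derivative in $\theta_a$ of the logarithm of the joint density, integration by parts gives $\mathbb E(\hat\theta_a-\theta_a)Z=1$, while $\mathbb EZ^2=\mathbb E\mathcal I_a+\mathcal J_a$.

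The lemma follows from $\sum_a1/y_a\ge(\sum_ac_a)^2/\sum_ac_a^2y_a$, which holds for positive $y_a$. ∎

### Proof of Theorem 4

The estimate $\hat v$ is unbiased, and $\tau_g$ is uniform on $((g-1)/N,g/N)$. Hence for $e\in\mathcal S_N$,
$$\mathbb E(\langle h_i,e\rangle\mid f_i)=\iint\{F(f_i(x,\tau)\mid x)-\tau\}\,e(x,\tau)\,dx\,d\tau .$$
This is the derivative of the convex functional $\mathcal E$ at $f_i$. With $f^*$ from Lemma 4, it follows that
$$\mathbb E(\langle h_i,f_i-f^*\rangle\mid f_i)\ge\mathcal E(f_i)-\mathcal E(f^*).\tag{A.2}$$

The points $(X_i,\tau_g)$ lie in different cells of the spline grid. Equivalence of norms on polynomials of fixed degree gives
$$\frac1N\sum_ge(X_i,\tau_g)^2\le CN^d\|e\|_2^2 .$$
By the Cauchy–Schwarz inequality, $\mathbb E\|h_i\|_2^2\le C(1+V)N^d$.

By Lemmas 4 and 5, $\mathcal E(f^*)\le CN^{-2s}$ and
$$\mathcal E(f_i)\ge\mu\|f_i-f_0\|_2^2\ge\tfrac\mu2\|f_i-f^*\|_2^2-CN^{-2s}.$$
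Put $\delta_i=\mathbb E\|f_i-f^*\|_2^2$. The projection does not increase the distance to $f^*$, so (A.2) yields
$$\delta_{i+1}\le(1-\mu\eta_i)\delta_i+C\eta_iN^{-2s}+C\eta_i^2(1+V)N^d .$$
As in Lacoste-Julien, Schmidt and Bach (2012), multiply by $i(i+1)$:
$$i(i+1)\delta_{i+1}\le(i-1)i\,\delta_i+CiN^{-2s}+C(1+V)N^d .$$
Summing over $i\le n$ gives $\delta_{n+1}\le C\{N^{-2s}+(1+V)N^d/n\}$. Lemma 4 and the upper bound in Lemma 5 finish the proof. ∎

### Proof of Theorem 1 and Propositions 1 and 2

*Upper bounds.* Apply Theorem 4 and Lemma 2 with $N=\lceil r_{n,K}^{-1/(2s)}\rceil$, and note that $\Delta^2(f,f_0)\le\|f-f_0\|_2^2$. For Proposition 2, use Lemma 2(iii) and $N=\lceil n^{1/(2s+d)}\rceil$.

*A family of targets.* Fix $\varphi\in C_c^\infty((0,1)^d)$ with $\|\varphi\|_2=1$, and a compactly supported orthonormal wavelet $\psi\in C^s$ (Daubechies, 1988). Put
$$\varphi_\nu(x)=N^{d/2}\varphi(Nx-\nu),\quad\nu\in\{0,\dots,N-1\}^d,\qquad\psi_{jk}(\tau)=2^{j/2}\psi(2^j\tau-k).$$
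Keep only the $\psi_{jk}$ supported in $[1/4,3/4]$. There is $j_*$ such that, for each $j\ge j_*$, their number lies between $2^j/4$ and $2^j$.

Choose $j_*\le j_0\le j_1$ with $2^{j_1}\le N$, and let $J=j_1-j_0+1$. For $a=(\nu,j,k)$ with $j_0\le j\le j_1$, the functions $e_a=\varphi_\nu\psi_{jk}$ are orthonormal. Define
$$f_\theta(x,\tau)=\tau+\sum_a\theta_ae_a(x,\tau),\qquad|\theta_a|<2t_j,\quad t_j=\varepsilon N^{-d/2}2^{-j/2}.$$

The part $g_j$ of the sum at scale $j$ satisfies $\|D_x^\alpha\partial_\tau^rg_j\|_\infty\le C\varepsilon N^{|\alpha|}2^{jr}$ for $|\alpha|+r\le s$. If $r\ge1$, these bounds sum over $j$ to at most $C\varepsilon N^s$. If $r=0$, the sum over $j$ has sup norm at most $C\varepsilon JN^s$ and, by orthogonality, $L^2$ norm at most $C\varepsilon\sqrt JN^s$.

For a small constant $c_0$, we therefore have
$$f_\theta\in\mathcal H^s(B)\ \text{ if }\ \varepsilon=c_0N^{-s}J^{-1/2},\qquad f_\theta\in\mathcal C^s(B)\ \text{ if }\ \varepsilon=c_0N^{-s}J^{-1}.$$
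In both cases $q=\partial_\tau f_\theta$ lies in $[1/2,3/2]$ and satisfies $|\partial_\tau q|\le1$. In particular, $f_\theta(x,\cdot)$ increases from $0$ to $1$.

Let $\bar f$ be $\hat f$ truncated to $[0,1]$. The conditional density is at least $2/3$ on $[0,1]$. By (B.1), $\mathcal E(\hat f)\ge\frac13\|\bar f-f_\theta\|_2^2$, and the same lower bound holds for $\Delta^2(\hat f,f_\theta)$. By Bessel's inequality, it suffices to bound $\sum_a\mathbb E(\hat\theta_a-\theta_a)^2$ from below, where $\hat\theta_a=\langle\bar f-\tau,e_a\rangle$.

*The information bound.* Take $c_a=2^{-j}$. Implicit differentiation gives $\partial_aF_\theta(t\mid x)=-e_a(x,\tau)/q(x,\tau)$ at $\tau=F_\theta(t\mid x)$. Suppose the endpoints of $I$ correspond to levels $\tau<\tau'$, so that $p=P_\theta(I\mid x)=\tau'-\tau$. Then
$$|\partial_aP_\theta(I\mid x)|\le2|e_a(x,\tau')-e_a(x,\tau)|+4p|e_a(x,\tau)| .$$
Only boundedly many $\psi_{jk}$ of each scale are nonzero at a point. The squares of these derivatives therefore sum over $\nu$ and $k$ to at most $CN^d2^j\min(1,2^jp)^2$. The contribution of $I$ to (5.1) is thus at most
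$$CN^d\sum_{j=j_0}^{j_1}\min\{2^jp,(2^jp)^{-1}\}.\tag{A.3}$$

The sum in (A.3) is bounded by a constant, and also by $C2^{j_1}p$. If $K=1$, either all derivatives vanish or both intervals have $p\ge1/4$. We may therefore use
$$\Gamma=CN^d\min(2^K,2^{j_1})\quad\text{for all }K,\qquad\Gamma=CN^d2^{-j_0}\quad\text{for }K=1 .$$

Let the $\theta_a$ be independent, with densities $t_j^{-1}\cos^2(\pi\theta_a/(2t_j))$ on $[-t_j,t_j]$. Then $\mathcal J_a=\pi^2/t_j^2$, and
$$\sum_ac_a\ge JN^d/4,\qquad\sum_ac_a^2\mathcal J_a\le\pi^2JN^{2d}\varepsilon^{-2}.$$
By Lemma 3, the risk is at least
$$c\min\{J^2N^{2d}/(n\Gamma),\ J\varepsilon^2\}.\tag{A.4}$$

*Choice of scales.* Let $N$ be a power of two.

- For $K=1$, take $2^{j_0}=2^{j_1}=N$. Then (A.4) is at least $c\min(N^{d+1}/n,N^{-2s})$, which gives $cn^{-2s/(2s+d+1)}$.
- For any $K$, take $j_0=j_1=j_*$. Then (A.4) is at least $c\min(N^d/n,N^{-2s})$, which gives $cn^{-2s/(2s+d)}$. This settles the case $2^K\ge\log^2n$.
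- For $4\le2^K<\log^2n$, take $j_0=j_*$ and $2^{j_1}=N\asymp(n2^K/\log^2n)^{1/(2s+d)}$. Then $J\asymp\log n$. On $\mathcal H^s(B)$, (A.4) is at least $c\min\{J^2N^d/(n2^K),N^{-2s}\}\asymp r_{n,K}$.

In the first two cases $J=1$, so those bounds hold on $\mathcal C^s(B)$. For fixed $K\ge2$, the choice $j_0=j_*$, $2^{j_1}=N$ gives the bound $c\min(J^2N^d/n,N^{-2s}/J)$ on $\mathcal C^s(B)$. Taking $N\asymp(n/\log^3n)^{1/(2s+d)}$ and combining with the second case proves Proposition 1. ∎

### Proof of the upper bound in Theorem 2

Put $m=2^K-2$, $G_0=\lceil\sqrt n\rceil$ and $n_1=\lceil n/\log n\rceil$. Divide $(0,1]$ into $G_0$ equal half-open cells, with probabilities $p_k$.

For each of the first $n_1$ observations, choose a cell uniformly and use two comparisons to test whether the observation lies in it. The number $M_k$ of hits in cell $k$ is binomial with parameters $n_1$ and $p_k/G_0$. Split cell $k$ into $1+M_k$ equal parts. This gives a grid $0=y_1<\dots<y_G=1$, with $G=G_0+1+\sum_kM_k$.

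Apply Lemma 1 on this grid to each remaining observation and average the estimates. Let $\hat F$ equal the $g$th coordinate of the average on $[y_g,y_{g+1})$. Given the grid, this coordinate is unbiased for $F(y_g)$.

The integrated squared bias is at most $\sum_kp_k^2/\{G_0(1+M_k)\}$. When $p_k>0$ we have $\mathbb E(1+M_k)^{-1}\le G_0/(n_1p_k)$. The expected squared bias is therefore at most $1/n_1=o(\log^2n/n)$.

All gaps are at most $1/G_0$, and the sampling variance of each indicator is at most one. Given the grid, the integrated variance is thus at most
$$\frac G{(n-n_1)G_0}\Big(\frac{\log^2G}{\pi^2m}+C\log G\Big).$$
For large $n$ we have $G\le2n$, and $\mathbb E\sum_kM_k\le n_1/G_0=o(G_0)$. The mean value theorem gives
$$\mathbb E(G\log^2G)\le(G_0+1)\log^2(G_0+1)+o(G_0\log^2n)=(1+o(1))\,G_0\frac{\log^2n}4 .$$
Also $\mathbb E(G\log G)=O(G_0\log n)$. The bound follows. ∎

### Proof of the upper bound in Theorem 3

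Put $\lambda_k=\{1-(|k|/N)^s\}_+$, where the real number $N$ solves
$$\sigma_n^2N^s\sum_k|k|^s\lambda_k=Q .\tag{A.5}$$
Riemann sums give
$$\sum_k\lambda_k\sim\frac{sV_d}{s+d}N^d,\qquad Q\sim\sigma_n^2N^{2s+d}\frac{sdV_d}{(s+d)(2s+d)} .$$
The expression in Theorem 3 is therefore asymptotic to $\sigma_n^2\sum_k\lambda_k$.

Let $G_0=\lceil n^\gamma\rceil$. For observation $i$, draw a uniform $\zeta_i\in(0,1)$. Apply Lemma 1, with $m=2^K-2$, to the thresholds $(g-\zeta_i)/G_0$, $1\le g\le G_0$, followed by the threshold $1$. Let $Z_i(y)=\hat v_g$ on $((g-1)/G_0,g/G_0]$.

Then $\mathbb E(Z_i\mid X_i)=\bar F(\cdot\mid X_i)$, where the bar denotes averaging over these cells. Lemma 1 also gives $\mathbb E\|Z_i\|_2^2\le(1+o(1))n\sigma_n^2$. Define
$$\hat F(y\mid x)=\sum_k\lambda_k\,\frac1n\sum_{i=1}^nZ_i(y)e^{2\pi\mathrm ik\cdot(x-X_i)} .$$

Cell averaging is an orthogonal projection, so $\|\bar F_k\|_2\le\|F_k\|_2$. We also have $|\bar F-F|\le B/G_0$ and $1-\lambda_k\le(|k|/N)^s$. Hence
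$$\mathbb E\|\hat F-F\|_2^2\le B^2G_0^{-2}+QN^{-2s}+(1+o(1))\sigma_n^2\sum_k\lambda_k^2 .$$
The first term is $O(n^{-2s/(2s+d)})$, which is negligible. By (A.5), the second equals $\sigma_n^2\sum_k\lambda_k(1-\lambda_k)$. The total is at most $(1+o(1))\sigma_n^2\sum_k\lambda_k$. ∎

### Proof of the lower bounds in Theorems 2 and 3

The use of the van Trees inequality to reach Pinsker's constant follows Belitser and Levit (1995). Fix a small $\eta>0$, with $\eta<B-1$ in Theorem 3. We treat both theorems with the following notation.

- For Theorem 2, put $\gamma=1/2$ in (3.1). Let $\mathcal K=\{0\}$, $\varphi_0=1$ and $\beta_0=\log^3n/n$.
- For Theorem 3, let $\mathcal K=\{k:\eta N\le|k|<N\}$ and $\beta_k=\sigma_n^2\lambda_k/(1-\lambda_k)$. For each pair $\pm k$, let $\varphi_k$ and $\varphi_{-k}$ be $\sqrt2\cos(2\pi k\cdot x)$ and $\sqrt2\sin(2\pi k\cdot x)$. Then $\beta_k\le\eta^{-s}\sigma_n^2$, and (A.5) gives $\sum_{k\in\mathcal K}|k|^{2s}\beta_k\le Q$.

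Let $\ell=1-2\eta$. Put $e_l(y)=\sqrt{2/\ell}\,\sin\{\pi l(y-\eta)/\ell\}$ on $[\eta,1-\eta]$, and $e_l=0$ elsewhere. Let $l$ range over the integers between $\log n$ and $L=n^\gamma/\log^2n$, so that
$$\Lambda=\sum_l1/l\sim\gamma\log n .$$
Define
$$F_\theta(y\mid x)=y+\sum_{k\in\mathcal K}\sum_l\theta_{kl}\varphi_k(x)e_l(y)$$
and the norm
$$\|\theta\|_*=\max\Big\{\eta^{-1}\|\partial_yF_\theta-1\|_\infty,\ \Big(Q^{-1}\sum_{k,l}|k|^{2s}\theta_{kl}^2\Big)^{1/2}\Big\},$$
omitting the second entry for Theorem 2. On $\Theta=\{\|\theta\|_*<1\}$, the distribution $F_\theta$ belongs to the class and has density at least $1-\eta$. By Bessel's inequality, it suffices to bound the risk for $\theta$.

*The prior.* Start with independent centred normal coordinates with variances
$$s_{kl}^2=(1-\eta)\beta_k/(l\Lambda),$$
and let $p_0$ be their joint density.

At every point, $\partial_yF_\theta$ has variance at most $CL^2\Lambda^{-1}\sum_k\beta_k\le C_\eta/\log^2n$. For $y\in(\eta,1-\eta)$ it is a trigonometric polynomial of degree at most $n$ in each variable. By Bernstein's inequality, $\|\partial_yF_\theta-1\|_\infty$ is at most twice the maximum over a grid of polynomial size. Its expectation is therefore $O((\log n)^{-1/2})$.

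In Theorem 3, the sum $\sum|k|^{2s}\theta_{kl}^2$ has mean at most $(1-\eta)Q$. Its variance is at most $2Q\max|k|^{2s}s_{kl}^2=O(N^{-d})$. In both theorems, it follows that $\|\theta\|_*\le1-\eta/3$ with probability tending to one.

Let $\chi$ be the piecewise linear function of $\|\theta\|_*$ that equals one up to $1-\eta/3$ and zero from $1-\eta/6$ on. Take $\phi$ proportional to $\chi\sqrt{p_0}$. Its normalizing constant tends to one. Moreover $|\partial_{kl}\chi|\le C_\eta(l+|k|^s)$, with $|k|^s$ omitted for Theorem 2, and this is $o(1/s_{kl})$ uniformly. Minkowski's inequality gives, uniformly in $k$ and $l$,
$$\mathcal J_{kl}\le(1+o(1))\,s_{kl}^{-2}.$$

*The information bound.* Take $c_l=\ell/(\pi l)$. The functions $c_le_l'$ are orthonormal, so every interval $I$ satisfies
$$\sum_lc_l^2\Big(\int_Ie_l'\Big)^2\le|I|\le\frac{P_\theta(I\mid x)}{1-\eta}.\tag{A.6}$$
For the first or last interval of a partition, the left side vanishes unless $|I|\ge\eta$. It is also at most $C\sum_lc_l^2=o(1)$. A partition has at most $2^K-2$ other intervals.

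Apply Lemma 3 to one block of coordinates at a time. In Theorem 2 the block is $k=0$, and we put $r=1$. In Theorem 3 a block is a pair $\pm k$, and we put $r=2$. In both cases the squares of the $\varphi_k$ in the block sum to $r$ at every $x$. By (A.6), condition (5.1) holds with
$$\Gamma=r\,\frac{2^K-2+o(1)}{1-\eta}.$$
The weights in the block sum to $r\ell\Lambda/\pi$, and
$$\sum c_l^2\mathcal J_{kl}\le(1+o(1))\frac{r\ell^2\Lambda^2}{\pi^2(1-\eta)\beta_k}.$$
For large $n$, the risk of the block is thus at least
$$(1-C\eta)\,r\,(\sigma_n^{-2}+\beta_k^{-1})^{-1}.$$

In Theorem 2 we have $\beta_0/\sigma_n^2\to\infty$, so the risk is at least $(1-C\eta-o(1))\sigma_n^2$. In Theorem 3 we have $(\sigma_n^{-2}+\beta_k^{-1})^{-1}=\sigma_n^2\lambda_k$, and $\sum_{k\in\mathcal K}\lambda_k\ge(1-C\eta)\sum_k\lambda_k$ for large $n$. Summing over the blocks and letting $\eta\downarrow0$ proves both bounds. ∎

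## Appendix B. Supporting Lemmas

**Lemma 4.** *There are $\mathcal B\ge2B$, $C$ and $N_0$, depending only on $s,d,B$, such that for $N\ge N_0$ every $f_0\in\mathcal H^s(B)$ has an approximant $f^*\in\mathcal F_N$ with $\|f^*-f_0\|_2\le CN^{-s}$.*

*Proof.* We use a univariate spline quasi-interpolant $\mathcal T$ (DeVore and Lorentz, 1993, Chapter 5). It is linear and reproduces polynomials of degree $s$. For every knot interval $I$ and $1\le p\le\infty$, it satisfies $\|\mathcal Th\|_{L^p(I)}\le C\|h\|_{L^p(I')}$, where $I'$ consists of $I$ and boundedly many neighbouring intervals.

Subtracting a local Taylor polynomial and applying Markov's inequality gives
$$\|\mathcal Th-h\|_\infty\le C\|h'\|_\infty/N,\qquad\|(\mathcal Th-h)'\|_\infty\le C\|h''\|_\infty/N .$$

Let $f^*=\mathcal T_x\mathcal T_\tau f_0$, where $\mathcal T_x$ applies $\mathcal T$ in each covariate. Then $\|f^*\|_\infty\le CB$, which determines $\mathcal B$. The Bramble–Hilbert lemma gives the $L^2$ error bound. Finally,
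$$\partial_\tau(f^*-f_0)=\mathcal T_x\,\partial_\tau(\mathcal T_\tau f_0-f_0)+(\mathcal T_x-\mathrm{Id})\,\partial_\tau f_0$$
has sup norm at most $CB/N$. This is at most $1/B$ for large $N$, so $0\le\partial_\tau f^*\le2B$. ∎

The last two lemmas use the identity
$$\mathcal E(f)=\iint\Big[\int_{f_0(x,\tau)}^{f(x,\tau)}\{F(y\mid x)-\tau\}\,dy\Big]dx\,d\tau ,\tag{B.1}$$
which follows by integrating the derivative of the check loss.

**Lemma 5.** *Let $f_0\in\mathcal H^s(B)$. Then $\mathcal E(f)\le\frac B2\|f-f_0\|_2^2$ for every $f$, and $\mathcal E(f)\ge\mu\|f-f_0\|_2^2$ for $f\in\mathcal F_N$.*

*Proof.* The first bound follows from (B.1), since the conditional density is at most $B$.

For the second, fix $x$ and put $e=f(x,\cdot)-f_0(x,\cdot)$. Then $|e|\le2\mathcal B$ and $|e'|\le\mathcal B$. The density is at least $1/\mathcal B$ on its support. By (B.1), the excess risk at $x$ is at least $M/2$, where
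$$M=\int_0^1|e|\min(|e|/\mathcal B,\tau,1-\tau)\,d\tau .$$

The set where $|e|\le8\mathcal B\min(\tau,1-\tau)$ contributes at most $8\mathcal BM$ to $\int e^2$. If instead $|e(\tau)|>8\mathcal B\tau$, then $\tau<\tau_0=|e(0)|/(7\mathcal B)\le2/7$. On $[0,\tau_0]$, the function $|e|$ lies between $\frac67|e(0)|$ and $\frac87|e(0)|$, and the minimum in $M$ equals $\tau$. Hence $M\ge\frac37|e(0)|\tau_0^2$ and
$$\int_0^{\tau_0}e^2\le\tfrac{64}{49}e(0)^2\tau_0\le22\mathcal BM .$$
The endpoint $1$ is symmetric. Thus $\int e^2\le52\mathcal BM$, and integrating over $x$ gives the claim. ∎

**Lemma 6.** *Let $F_f(\cdot\mid x)$ be the distribution function of $f(x,U)$. Then*
$$\mathcal E(f)\ge\frac12\iint\{F_f(y\mid x)-F(y\mid x)\}^2\,dy\,dx,$$
*with equality when $f$ is nondecreasing in $\tau$. Consequently, for responses in $[0,1]$, the minimax excess risk is half the minimax risk for $\|\hat F-F\|_2^2$.*

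*Proof.* For fixed $x$ and $y$, put $p=F(y\mid x)$ and $A=\{\tau:f(x,\tau)\le y\}$. By (B.1) and Fubini's theorem, $\mathcal E(f)$ is the integral over $x$ and $y$ of
$$\int_{A\triangle(0,p]}|\tau-p|\,d\tau .$$
This is at least $(|A|-p)^2/2$, with equality when $A$ is an initial interval. Since $|A|=F_f(y\mid x)$, the inequality follows.

Conversely, projecting $\hat F(\cdot\mid x)$ in $L^2[0,1]$ onto the distribution functions on $[0,1]$ does not increase its error. The quantile function of this projection attains equality. ∎
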